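\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Online 2-stage Stable Matching: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a market with strict preferences in which a stable matching has to be announced twice. In between, some men leave and some women arrive, and we want to break as few couples as possible. Bampis, Escoffier and Youssef proved that a polynomial time online algorithm does as well as one that knows the changes in advance. We give a short proof of their theorem. A woman must divorce if her worst stable partner at stage 1 is better than her best stable partner at stage 2, and we show that all other divorces can be avoided simultaneously. Besides the Gale--Shapley theorem, the proof needs only one known exchange lemma, which we prove in a few lines. It gives a formula for the optimum, and shows that two runs of the Gale--Shapley algorithm suffice, with no weighted optimization. The argument also covers incomplete preference lists and university admissions.
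\end{abstract}

\section{Introduction}

Stable matchings were introduced by Gale and Shapley~\cite{GS62} as a model of college admissions. In practice, admissions often take two rounds: after a first assignment is published, some students withdraw or new seats open, and stability has to be restored. One would like this to move few students, although the first assignment is chosen before the changes are known.

Several works study how a stable matching should respond to a change of population:
\begin{itemize}
\item In~\cite{BRR97}, Blum et al.\ consider a labor market where workers retire and positions open. They restore stability by deferred acceptance and describe the outcome in lattice terms. Mill\'an~\cite{Mil22} gives many-to-one versions of these results.
\item In~\cite{GLMV20}, Gajulapalli et al.\ fix the first matching and minimize, in polynomial time, the number of reassignments caused by new students or by new schools. They show that all minimum reallocations move the same students.
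\item In~\cite{BEY22}, Bampis et al.\ optimize over {\it both} matchings. Their main theorem says that, when men leave and women arrive, an online algorithm that starts with the men-optimal matching achieves the offline minimum number of divorces.
\item In~\cite{FFH25}, Faenza et al.\ treat a stochastic 2-stage problem, with random arrivals and departures, by means of minimum cuts.
\end{itemize}

\noindent{\bf Our Contribution.}
We give a short proof of the main theorem of~\cite{BEY22} (Theorems 6 and 13 there). The original proof, the only one we know of, transforms an optimal solution by means of a dominance property. It determines who stays matched, balances the instance using dummy persons and the Rural Hospitals Theorem, classifies the paths and cycles of a difference graph, and checks stability by cases on these components. Departures need a further reduction, and the running time relies on an algorithm for maximum weight stable matching~\cite{MV18}.

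Our proof needs none of these steps. We compare two extreme matchings: $A$, the worst for women at stage 1, and $B$, the best for women at stage 2. A woman who prefers $A$ to $B$ clearly divorces in every solution. Giving each woman of stage 1 the worse of her two partners yields a stable matching in which nobody else divorces. This one comparison proves optimality, identifies the optimal value, and solves the weighted problem of stage 2.

The exchange lemma that provides this stable matching (Lemma~\ref{lem:exchange}) is not new. It goes back to Blum et al.~\cite{BRR97}, and the matching is the outcome of their restabilization process; see also~\cite[Theorems 8 and 16, Lemma 18]{Mil22}. The difference graph construction of~\cite{BEY22} performs the same operation. We prove the lemma in full, by adapting the counting argument of the classical decomposition lemma~\cite{Knu76,GS85} and Conway's argument for the lattice of stable matchings (see~\cite{Knu76}). What we add is the lower bound, and the observation that a single exchange between $A$ and $B$ attains it.

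\medskip
\noindent{\bf Organization of the article.}
Section~\ref{sec:def} fixes the notation and states the problem. Section~\ref{sec:opt} contains the whole proof of the main theorem. Section~\ref{sec:ext} deduces the university-admission case and the dominance property of~\cite{BEY22}.

\section{Definitions}\label{sec:def}

\subsection{Stable matching}

An instance consists of a finite set $U$ of men and a finite set $W$ of women. Each person $x$ has a strict order $\succ_x$ on the persons of the other side together with the symbol $\emptyset$, which stands for being single. In~\cite{BEY22} everybody ranks $\emptyset$ last; we do not need this assumption.

A {\it matching} $M$ is a set of disjoint pairs of $U\times W$ whose two members prefer each other to $\emptyset$. We write $M(x)$ for the partner of $x$, with $M(x)=\emptyset$ if $x$ is single. Thus $M(x)\succeq_x\emptyset$ always holds.

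\begin{definition}[Stable matching]
A pair $(u,w)\in U\times W$ {\it blocks} $M$ if $w\succ_u M(u)$ and $u\succ_w M(w)$. A matching that no pair blocks is {\it stable}.
\end{definition}

The only outside result used for the main theorem is the textbook form of the Gale--Shapley theorem (\cite{GS62}; see~\cite[Chapter 1]{GI89} or~\cite[Chapter 2]{RS90}).

\begin{fact}\label{fact:gs}
Every instance has a stable matching, called men-optimal, in which each man does at least as well, and each woman at most as well, as in any other stable matching. Symmetrically, it has a women-optimal stable matching. With $n$ persons, both can be computed in time $O(n^2)$.
\end{fact}

\subsection{Problem definition}

\begin{definition}[2-LA-SMP~\cite{BEY22}]
We are given sets of men $U_1\supseteq U_2$, sets of women $W_1\subseteq W_2$, and preferences that are the same at both stages. Let $\Delta_t$ be the set of stable matchings of $(U_t,W_t)$. A {\it solution} is a pair $(M_1,M_2)\in\Delta_1\times\Delta_2$. It is {\it optimal} if it minimizes the number of divorces $|M_1\setminus M_2|$.
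\end{definition}

An {\it online} algorithm must choose $M_1$ knowing only the instance $(U_1,W_1)$. The special cases $U_1=U_2$ and $W_1=W_2$ are called 2-A-SMP and 2-L-SMP.

We count divorces on the women's side. A woman $w\in W_1$ {\it divorces} in $(M_1,M_2)$ if $M_1(w)\neq\emptyset$ and $M_2(w)\ne M_1(w)$. Exactly $|M_1\setminus M_2|$ women do so.

\section{An optimal online algorithm for 2-LA-SMP}\label{sec:opt}

The following lemma, proved at the end of this section, combines a stable matching of each stage.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $A\in\Delta_1$ and $B\in\Delta_2$. Give each woman $w\in W_1$ the worse of $A(w)$ and $B(w)$, and give $B(w)$ to each $w\in W_2\setminus W_1$. The result, denoted $A\vee B$, belongs to $\Delta_2$. It gives each man $u\in U_2$ the better of $A(u)$ and $B(u)$.
\end{lemma}

The algorithm {\it Opt-2-Stage} of~\cite{BEY22} is the following.
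\begin{enumerate}
\item At stage 1, output the men-optimal matching $A\in\Delta_1$.
\item At stage 2, output any matching of $\Delta_2$ that shares the largest number of pairs with $A$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Opt-2-Stage is an optimal online algorithm for 2-LA-SMP, hence for 2-A-SMP and 2-L-SMP. If $B$ is the women-optimal matching of $\Delta_2$, the minimum number of divorces is the size of
\[
F=\{w\in W_1 : A(w)\succ_w B(w)\}.
\]
Step 2 can be carried out by returning $A\vee B$, for a total time of $O(n^2)$ with $n=|U_1|+|W_2|$.
\end{theorem}

\begin{proof}
Let $(M_1,M_2)$ be any solution. By Fact~\ref{fact:gs}, each $w\in F$ satisfies
\begin{equation}\label{eq:chain}
M_1(w)\succeq_w A(w)\succ_w B(w)\succeq_w M_2(w),
\end{equation}
so she divorces. Hence every solution has at least $|F|$ divorces.

By Lemma~\ref{lem:exchange}, $(A,A\vee B)$ is a solution in which every $w\in W_1\setminus F$ keeps $A(w)$. It has at most $|F|$ divorces, so it is optimal. In particular $A\vee B$ is a valid choice in step 2, and all valid choices give the same number of divorces.

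Finally, $A$ depends only on stage 1, and $A$, $B$ and $A\vee B$ are obtained from two runs of the Gale--Shapley algorithm and one comparison per woman.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Consider the two sets
\[
S=\{u\in U_2 : A(u)\succ_u B(u)\},\qquad T=\{w\in W_1 : B(w)\succ_w A(w)\}.
\]
If $u\in S$, then $w=A(u)$ is a woman of $W_1\subseteq W_2$. As $(u,w)$ neither belongs to $B$ nor blocks it, $w\in T$. Likewise, if $w\in T$, then $u=B(w)$ is a man of $U_2\subseteq U_1$. As $(u,w)$ neither belongs to $A$ nor blocks it, $u\in S$. So $A$ injects $S$ into $T$, and $B$ injects $T$ into $S$. Hence $|S|=|T|$, and each of $A$ and $B$ matches $S$ perfectly with $T$.

Now $A\vee B$ is just $B$ with its pairs between $S$ and $T$ replaced by those of $A$. It is therefore a matching of $(U_2,W_2)$, and by the definition of $S$ it gives each man $u$ the better of $A(u)$ and $B(u)$. If $(u,w)$ blocked it, $u$ would prefer $w$ to both $A(u)$ and $B(u)$. Then $(u,w)$ would block $A$ if $w\in T$, and $B$ otherwise.
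\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{University-admission case}

Suppose now that students are assigned to universities, and that university $h$ has a strict ranking of the students and a capacity $c_t(h)\geq 0$ at stage $t$. A student is {\it moved} if he or she has a university at stage 1 and does not have the same one at stage 2.

We use the standard reduction to seats. At stage $t$, university $h$ is replaced by seats numbered $1,\dots,c_t(h)$, each with the preferences of $h$. In the list of each student, these seats replace $h$ consecutively, in increasing order. The stable assignments are exactly those obtained from stable matchings of students to seats by forgetting the seat numbers~\cite[Chapter 5]{RS90}.\footnote{Large capacities do not affect the running time. With $k$ students present, omitting the seats numbered above $k$ does not change the stable matchings: a student who holds such a seat, or blocks with it, also blocks with an empty seat among the first $k$.}

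\begin{theorem}
Suppose that between the two stages either
\begin{enumerate}
\item[(a)] students may only arrive and capacities may only decrease, or
\item[(b)] students may only leave and capacities may only increase.
\end{enumerate}
In each of these two settings, a polynomial time online algorithm minimizes the number of moved students over all pairs of stable assignments.
\end{theorem}

\begin{proof}
Let the students be the women in (a) and the men in (b), the seats forming the other side. This is an instance of 2-LA-SMP. Take $A$ and $B$ as in Theorem~\ref{thm:main}, and output $A$, then $N=A\vee B$. We show that a student $s$ who is moved in $(A,N)$ is moved in every solution $(M_1,M_2)$.

By Fact~\ref{fact:gs}, every man matched in $M_1$ is matched in $A$, and every woman matched in $A$ is matched in $M_1$. So $|M_1|=|A|$, and the two matchings cover the same persons. Thus $s$ is matched in $M_1$, and we are done if $s$ leaves. Otherwise $N(s)=B(s)\neq A(s)$. If $s$ is a woman, then $s\in F$ and~\eqref{eq:chain} holds for $s$. If $s$ is a man, Lemma~\ref{lem:exchange} and Fact~\ref{fact:gs} give
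\[
M_2(s)\succeq_s B(s)\succ_s A(s)\succeq_s M_1(s).
\]
In both cases $A(s)$ and $N(s)$ lie between $M_1(s)$ and $M_2(s)$ in the list of $s$. If the latter two were seats of one university, so would be the former two, and $s$ would not be moved in $(A,N)$.
\end{proof}

As before, it follows that starting from $A$ and choosing any stable assignment that moves the fewest students is optimal as well.

\subsection{The dominance property}

We did not use the dominance property of~\cite{BEY22}, but it also follows from the exchange lemma.

\begin{corollary}
Let $(M_1,M_2)$ be a solution of 2-LA-SMP, and let $M_1'\in\Delta_1$ satisfy $M_1'(u)\succeq_u M_1(u)$ for all $u\in U_1$. Then $M_2'=M_1'\vee M_2\in\Delta_2$ satisfies $|M_1'\setminus M_2'|\le|M_1\setminus M_2|$.
\end{corollary}

\begin{proof}
Let $w$ divorce in $(M_1',M_2')$, and let $u=M_1'(w)$. By the definition of $M_2'$, we have $u\succ_w M_2(w)$. Since $w\succeq_u M_1(u)$ and $(u,w)$ does not block $M_1$, we also have $M_1(w)\succeq_w u$. So $w$ divorces in $(M_1,M_2)$.
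\end{proof}

\section{Conclusion}

When men leave and women arrive, knowing the future is of no use over two stages: the women of $F$ divorce in every solution, and starting from the men-optimal matching spares all the others. With three stages, no deterministic online algorithm has a constant competitive ratio~\cite{BEY22}. It would be interesting to know whether the offline optimum over more stages still has a simple description in terms of extreme stable matchings.

\begin{thebibliography}{99}

\bibitem{BEY22}
E.~Bampis, B.~Escoffier and P.~Youssef.
Online 2-stage stable matching.
arXiv:2207.02057, 2022. Extended abstract in {\it Proc.\ AAMAS 2023}.

\bibitem{BRR97}
Y.~Blum, A.~E. Roth and U.~G. Rothblum.
Vacancy chains and equilibration in senior-level labor markets.
{\it Journal of Economic Theory}, 76:362--411, 1997.

\bibitem{FFH25}
Y.~Faenza, A.~Foussoul and C.~He.
Minimum cut representability of stable matching problems.
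arXiv:2504.04577, 2025.

\bibitem{GLMV20}
K.~Gajulapalli, J.~Liu, T.~Mai and V.~V. Vazirani.
Stability-preserving, time-efficient mechanisms for school choice in two rounds.
In {\it Proc.\ FSTTCS 2020}. arXiv:1904.04431.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
{\it American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{GS85}
D.~Gale and M.~Sotomayor.
Some remarks on the stable matching problem.
{\it Discrete Applied Mathematics}, 11:223--232, 1985.

\bibitem{GI89}
D.~Gusfield and R.~W. Irving.
{\it The Stable Marriage Problem: Structure and Algorithms}.
MIT Press, 1989.

\bibitem{Knu76}
D.~E. Knuth.
{\it Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}.
Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{MV18}
T.~Mai and V.~V. Vazirani.
A natural generalization of stable matching solved via new insights into ideal cuts.
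arXiv preprint, 2018.

\bibitem{Mil22}
B.~Mill\'an.
The outcome of the restabilization process in matching markets.
arXiv:2202.12452, 2022.

\bibitem{RS90}
A.~E. Roth and M.~Sotomayor.
{\it Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}.
Cambridge University Press, 1990.

\end{thebibliography}

\end{document}
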